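# A short proof of the adaptive wavelet rates for a multidimensional regression function under α-mixing dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau (2013) determined rates of convergence, under the mean integrated squared error, for two adaptive wavelet estimators of a multidimensional regression function from α-mixing observations with unbounded noise. We prove both of his theorems by one elementary argument. Dependence enters only through a Markov inequality for products, which is obtained in a few lines by capping the running product at 1. No Bernstein inequality, coupling or summation of covariances is needed. For the first estimator, the proof involves no truncation of the observations, and it extends the result from sub-Gaussian to sub-exponential noise.

**Keywords:** nonparametric regression; α-mixing dependence; wavelet thresholding; deviation inequality; rates of convergence

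**Classification:** 62G08, 62G20, 60E15

## 1. Introduction

Let $(Y_i,X_i)_{i\in\mathbb Z}$ be a strictly stationary process such that

$$Y_i=f(X_i)+\xi_i. \tag{1.1}$$

Here $X_1$ is uniform on $[0,1]^d$, and the noise process $(\xi_i)_{i\in\mathbb Z}$ is strictly stationary, centered and independent of the process $(X_i)_{i\in\mathbb Z}$. The function $f:[0,1]^d\to\mathbb R$ is to be recovered from the observations indexed by $1,\dots,n$. The risk of an estimator $\hat f$ is its Mean Integrated Squared Error (MISE),

$$\mathbf R(\hat f,f)=\mathbf E\int_{[0,1]^d}(\hat f(x)-f(x))^2\,dx .$$

Two difficulties are present:

- **(i)** the observations are only α-mixing,
- **(ii)** the noise may be unbounded and its law is unknown.

For independent observations, the theory of wavelet thresholding is classical (see, e.g., [9], [8] and [10]). The combination of **(i)** and **(ii)** was treated by Chesneau, first for $d=1$ in [2] and then in general in [3]. The latter paper obtains, over Besov balls of smoothness $s$, the rate $((\ln n)/n)^{2s/(2s+d)}$ for sub-Gaussian noise and the rate $((\ln n)^2/n)^{2s/(2s+d)}$ for square integrable noise.

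The main work in [3] is the control of the empirical wavelet coefficients. For each estimator, a variance bound is derived from Davydov's inequality [5] and a separate study of short and long lags. A deviation bound is then derived from Liebscher's Bernstein-type inequality [11]. That inequality requires bounded variables, so the analysis of the first estimator also needs a truncation.

Deviation inequalities of this kind have substantial proofs of their own. These use coupling [14, Chapter 6], a recursion over Cantor-like sets [12], or martingale approximation followed by a Rosenthal inequality [7]. Such tools remain in use for geometrically mixing data (see, e.g., [6], which builds on [12]).

The aim of this note is to prove both theorems of [3] without these tools. The obstacle to a direct Chernoff argument is the following. When factors are removed one at a time from a product of α-mixing variables, as in [17], the error is proportional to the supremum of the remaining product, which is far too large. But Markov's inequality only needs the product *capped at 1*, and

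$$\min(xy,1)\le \min(x,1)+x\mathbf 1_{\{x\le1\}}(y-1),\qquad x,y\ge0, \tag{1.2}$$

since the right-hand side equals $xy$ if $x\le 1$ and equals $1$ otherwise. In (1.2), the new factor $y$ meets the past $x$ only through a multiplier in $[0,1]$. Each step therefore costs one small covariance, even when the factors are unbounded. Each theorem then reduces to a moment computation on about $\ln n$ consecutive observations, in which mixing plays no role.

The resulting Lemma 5.1 is a relative of Ville's inequality [16] and of the almost supermartingales of Robbins and Siegmund [15]. Capping is familiar for nonnegative supermartingales (see, e.g., [18]). We also use Bernstein's alternating blocks [1], and we bound a covariance by Hoeffding's identity, as in [14, Chapter 1]. The passage from coefficient bounds to the MISE is the standard one of [8], [10] and [3], and we give it in full. Our contribution is the treatment of the coefficients.

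Section 2 lists the assumptions and Section 3 fixes the wavelet notation. The estimators and theorems are stated in Section 4. Section 5 contains the proofs, which use no result of [3] and no outside result on mixing.

## 2. Assumptions

The labels **H1**–**H5** are those of [3].

**Assumptions on the noise.**

**H1.** There are $\sigma,\omega>0$ such that $\mathbf E(e^{z\xi_1})\le\omega e^{z^2\sigma^2/2}$ for all $z\in\mathbb R$.

**H1′.** There is $c>0$ such that $\mathbf E(e^{c|\xi_1|})<\infty$.

**H2.** $\mathbf E(\xi_1^2)<\infty$.

**Remark 2.1.** Since $e^{c|x|}\le e^{cx}+e^{-cx}$, **H1** implies **H1′**. The Laplace distribution satisfies **H1′** but not **H1**.

**α-mixing assumption.** For two σ-algebras, set

$$\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,\,G\in\mathcal G}|\mathbf P(F\cap G)-\mathbf P(F)\mathbf P(G)|.$$

Let $\alpha_m$ be this quantity for the σ-algebras generated by $(Y_i,X_i)_{i\le0}$ and $(Y_i,X_i)_{i\ge m}$.

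**H3.** There are $\gamma,\beta>0$ such that $\alpha_m\le\gamma e^{-\beta m}$ for all $m\ge1$.

**Boundedness assumptions.**

**H4.** There is $K>0$ such that $|f|\le K$ on $[0,1]^d$.

**H5.** There is $L>0$ such that, for all $m\ge1$, the pair $(X_0,X_m)$ has a density bounded by $L$.

## 3. Preliminaries on wavelets

**3.1 Wavelet tensor-product basis on $[0,1]^d$.** We take the basis of [3], built from the Daubechies family $db2N$ with the usual treatment of the boundary (see [4] and [13]). Its scaling functions $\Phi_{j,k}$ and wavelets $\Psi_{j,k,u}$ are indexed by $k\in D_j=\{0,\dots,2^j-1\}^d$ and $u\in\{1,\dots,2^d-1\}$. Sums over $k$ and $u$ run over these sets.

Only two standard properties are used. First, there is an integer $\tau$ such that, for every $j_0\ge\tau$, the functions $\Phi_{j_0,k}$ and $\Psi_{j,k,u}$, $j\ge j_0$, form an orthonormal basis of $\mathbb L_2([0,1]^d)$. Second, a scaling function or wavelet $h$ of level $j$ satisfies

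$$\|h\|_\infty\le C2^{jd/2},\qquad \|h\|_1\le C2^{-jd/2}. \tag{3.1}$$

**3.2 Besov balls.** Write $\theta_h=\int fh$ and $d_{j,k,u}=\theta_{\Psi_{j,k,u}}$. Let $|d_j|_p$ be the $\ell_p$ norm of the vector $(d_{j,k,u})_{k,u}$. For $s\in(0,N)$ and $p,r\in[1,\infty]$, the Besov ball $B^s_{p,r}(M)$ is described by

$$\big\|(\theta_{\Phi_{\tau,k}})_k\big\|_{\ell_p}+\Big\|\big(2^{j(s+d/2-d/p)}|d_j|_p\big)_{j\ge\tau}\Big\|_{\ell_r}\le M^*,$$

where $M^*$ is a constant associated with the radius $M$. In particular,

$$|d_j|_p\le M^*2^{-j(s+d/2-d/p)},\qquad j\ge\tau. \tag{3.2}$$

## 4. Wavelet estimators and results

**4.1 Introduction.** Fix a thresholding rule $\delta$ such that, for some $C>0$ and all $x,y\in\mathbb R$, $\lambda>0$,

$$|\delta(y,\lambda)-x|\le C\left(\min(|x|,\lambda)+|y-x|\mathbf 1_{\{|y-x|>\lambda/2\}}\right). \tag{4.1}$$

Hard and soft thresholding are examples (see [8, Lemma 1]). Both estimators of [3] have the form

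$$\sum_k\hat\theta_{\Phi_{j_0,k}}\Phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k,u}\delta\big(\hat\theta_{\Psi_{j,k,u}},\kappa\lambda_n\big)\Psi_{j,k,u},
\qquad \hat\theta_h=\frac1n\sum_{i=1}^nW_i(h), \tag{4.2}$$

where $\kappa$ is a sufficiently large constant. They differ in the choice of $W_i(h)$, $\lambda_n$, $j_0$ and $j_1$. In both theorems the smoothness condition is

$$f\in B^s_{p,r}(M),\quad r\ge1,\quad\text{with }\{p\ge2,\ 0<s<N\}\text{ or }\{1\le p<2,\ d/p<s<N\}. \tag{4.3}$$

**4.2 Wavelet estimator I and result.** Let $\hat f_\delta$ be (4.2) with

$$W_i(h)=Y_ih(X_i),\qquad \lambda_n=\sqrt{\frac{\ln n}{n}},$$

and with $j_0$, $j_1$ the largest integers such that $2^{j_0d}\le(\ln n)^2$ and $2^{j_1d}\le n/(\ln n)^4$.

**Theorem 4.1.** *In the model* (1.1), *assume* **H1** *(or only* **H1′**), **H3**, **H4**, **H5** *and* (4.3). *Then there is $C>0$ such that, for all large $n$,*

$$\mathbf R(\hat f_\delta,f)\le C\left(\frac{\ln n}{n}\right)^{2s/(2s+d)}.$$

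**Remark 4.1.** In [3], the levels are specified by inequalities of the form $x/2<2^{jd}\le x$. These may have no solution when $d\ge2$. Whenever they have one, it is the level chosen here. The same applies to the next estimator.

**4.3 Wavelet estimator II and result.** Let $\hat f^*_\delta$ be (4.2) with

$$W_i(h)=Y_ih(X_i)\mathbf 1_{\{|Y_ih(X_i)|\le\sqrt n/\ln n\}},\qquad \lambda_n=\frac{\ln n}{\sqrt n},$$

with $j_0=\tau$, and with $j_1$ the largest integer such that $2^{j_1d}\le n/(\ln n)^2$.

**Theorem 4.2.** *In the model* (1.1), *assume* **H2**, **H3**, **H4** *and* (4.3). *Then there is $C>0$ such that, for all large $n$,*

$$\mathbf R(\hat f^*_\delta,f)\le C\left(\frac{(\ln n)^2}{n}\right)^{2s/(2s+d)}.$$

**Conclusion and discussion.** These statements contain Theorems 4.1 and 4.2 of [3], with the same estimators, Besov ranges and rates. The proofs give two further points.

- Theorem 4.1 needs only one finite exponential moment of $|\xi_1|$.
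- Admissible values of $\kappa$ are explicit and do not involve $s$, $p$, $r$ or $M$. For $\hat f_\delta$, they depend only on $K$ and the law of $\xi_1$, and not on the dependence constants $\beta$, $\gamma$ and $L$. Those constants affect only $C$ and how large $n$ must be.

We have not tried to optimize the numerical constants.

## 5. Proofs

Throughout, $n$ is large and $C$ is a constant, independent of $n$, of the level and of the basis function, which may change from line to line. We put $\zeta_i=K+|\xi_i|$. Thus $|Y_i|\le\zeta_i$, and the process $(\zeta_i)$ is independent of $(X_i)$.

**5.1 A general result.** Let $\mathcal H_n$ be the set of basis functions appearing in (4.2). It has $2^{(j_1+1)d}\le2^dn$ elements. For $h\in\mathcal H_n$, write $W_i=W_i(h)$ and set

$$q=\left\lceil\frac{14\ln n}{\beta}\right\rceil,\qquad t=\frac{\ln n}{n\lambda_n},\qquad Q=t\sum_{i=1}^q|W_i|,\qquad v=\mathbf E\big(Q^2e^{2Q}\big).$$

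**Theorem 5.1.** *Let $\hat f$ be either estimator of Section 4, and assume* **H3**, **H4** *and* (4.3). *Suppose that there is a constant $A$ such that, for all large $n$ and all $h\in\mathcal H_n$,*

- **(a)** $|\mathbf E(W_1)-\theta_h|\le A\lambda_n$ *and* $\mathbf E(W_1^4)\le Cn^2$,
- **(b)** $v\le Aq(\ln n)/n$.

*If $\kappa\ge24+6A$, then $\mathbf R(\hat f,f)\le C\lambda_n^{4s/(2s+d)}$ for all large $n$.*

The dependence is handled by the following lemma, which is deduced from (1.2) in Section 5.4.

**Lemma 5.1.** *Let $\eta_1,\dots,\eta_m$ be nonnegative square integrable random variables. Suppose that, for every $\ell$,*

$$\mathbf E(\eta_\ell)\le1,\qquad \alpha\big(\sigma(\eta_1,\dots,\eta_{\ell-1}),\sigma(\eta_\ell)\big)\le a .$$

*Then, for every $T>0$,*

$$\mathbf P(\eta_1\cdots\eta_m\ge T)\le\frac1T+2\sum_{\ell=1}^m\sqrt{a\,\mathbf E(\eta_\ell^2)}.$$

**Proof of Theorem 5.1:** Put $Z_h=\hat\theta_h-\theta_h$.

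*Bound for one coefficient.* Cut $\{1,\dots,n\}$ into $m=\lceil n/q\rceil\le 2n/q$ consecutive blocks $I_1,\dots,I_m$ of length $q$, the last one possibly shorter. By **(b)**, we have $v\le1$ and $mv\le2A\ln n$. Fix a sign and set

$$V_\ell=\pm\,t\sum_{i\in I_\ell}W_i,\qquad \eta_\ell=\exp\big(V_\ell-\mathbf E(V_\ell)-v\big).$$

By stationarity, $|V_\ell|$ is bounded by a variable with the law of $Q$. The inequality $e^x\le1+x+x^2e^{2|x|}$ gives

$$\mathbf E(e^{V_\ell})\le1+\mathbf E(V_\ell)+v\le e^{\mathbf E(V_\ell)+v},$$

so $\mathbf E(\eta_\ell)\le1$. Jensen's inequality and $e^{2Q}\le e^2+Q^2e^{2Q}$ give

$$\mathbf E(\eta_\ell^2)\le e^{2\mathbf E(Q)}\,\mathbf E(e^{2Q})\le\big(\mathbf E(e^{2Q})\big)^2\le(e^2+1)^2 .$$

Suppose that $\pm Z_h>\kappa\lambda_n/2$. Then $\pm(\hat\theta_h-\mathbf E(W_1))\ge(12+2A)\lambda_n$ by **(a)**. Since $tn\lambda_n=\ln n$, it follows that

$$\eta_1\cdots\eta_m=\exp\big(\pm tn(\hat\theta_h-\mathbf E(W_1))-mv\big)\ge n^{12}.$$

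Hence the product over the odd $\ell$, or the product over the even $\ell$, is at least $n^6$.

Blocks of the same parity are separated by at least $q$ indices. So Lemma 5.1 applies to each of the two products, with $T=n^6$ and $a=\gamma n^{-14}\ge\alpha_q$. Adding over the two parities and the two signs, we get

$$\mathbf P\big(|Z_h|>\kappa\lambda_n/2\big)\le4n^{-6}+Cmn^{-7}\le Cn^{-6}. \tag{5.1}$$

*Reduction to deterministic sums.* By convexity, **(a)** and $|\theta_h|\le K$, we have $\mathbf E(Z_h^4)\le Cn^2$. The Cauchy–Schwarz inequality and (5.1) yield

$$\sum_{h\in\mathcal H_n}\mathbf E\big(Z_h^2\mathbf 1_{\{|Z_h|>\kappa\lambda_n/2\}}\big)\le Cn\sqrt{n^2\,n^{-6}}=\frac Cn. \tag{5.2}$$

Expand the MISE by Parseval's identity. Apart from a constant multiple of its term in (5.2), a scaling coefficient contributes at most $\kappa^2\lambda_n^2/4$. Likewise, by (4.1), a thresholded coefficient contributes at most $C\min(d_{j,k,u}^2,\lambda_n^2)$. As $2^{j_0d}\le(\ln n)^2$ and $1/n\le\lambda_n^2$,

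$$\mathbf R(\hat f,f)\le C(\ln n)^2\lambda_n^2+C\sum_{j\ge\tau}\sum_{k,u}\min(d_{j,k,u}^2,\lambda_n^2)+\sum_{j>j_1}|d_j|_2^2. \tag{5.3}$$

*Bound for the deterministic sums.* The first term of (5.3) is at most $C(\ln n)^4/n\le C\lambda_n^{4s/(2s+d)}$.

For the other two we may assume $p\le2$. Indeed, level $j$ has fewer than $2^{(j+1)d}$ coefficients, so by Hölder's inequality (3.2) for $p>2$ implies (3.2) for $p=2$, up to a constant. Put $s_*=s+d/2-d/p$. Then

$$|d_j|_2\le|d_j|_p\le C2^{-js_*}.$$

By (4.3), $s_*=s$ if $p=2$ and $s_*>d/2$ if $p<2$. In both cases $s_*/d>s/(2s+d)$. The third term of (5.3) is therefore at most

$$C2^{-2j_1s_*}\le C\big((\ln n)^4/n\big)^{2s_*/d}\le C\lambda_n^{4s/(2s+d)}.$$

For the second term, define the real number $J$ by $2^{-J(s+d/2)}=\lambda_n$. Bound the minimum by $\lambda_n^2$ when $j\le J$, and by $\lambda_n^{2-p}|d_{j,k,u}|^p$ when $j>J$. The two geometric series sum to at most

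$$C\big(\lambda_n^22^{Jd}+\lambda_n^{2-p}2^{-Jps_*}\big).$$

Both terms in the parentheses equal $\lambda_n^{4s/(2s+d)}$. □

**5.2 Proof of Theorem 4.1.** We check **(a)** and **(b)**. Here $t=\sqrt{(\ln n)/n}$. By (3.1) and the choice of levels, every $h\in\mathcal H_n$ satisfies

$$\|h\|_\infty\le\frac{C\sqrt n}{(\ln n)^2},\qquad \|h\|_1\le\frac{C}{\ln n}. \tag{5.4}$$

*Condition* **(a)**. Since $\xi_1$ is centered and independent of the uniform variable $X_1$, we have $\mathbf E(W_1)=\theta_h$. Also $\mathbf E(W_1^4)\le\mathbf E(\zeta_1^4)\|h\|_\infty^4\le Cn^2$.

*Condition* **(b)**. Let $\bar\zeta=(\zeta_1+\dots+\zeta_q)/q$, and let $c$ be as in **H1′**. By (5.4), $tq\|h\|_\infty\le C/\sqrt{\ln n}$. Hence $2Q\le c\bar\zeta/3$ for large $n$, and

$$Q^2e^{2Q}\le t^2\sum_{i,i'=1}^q\zeta_i\zeta_{i'}e^{c\bar\zeta/3}\,|h(X_i)h(X_{i'})| .$$

In each summand, the noise factor and the design factor are independent. For the noise factor, convexity gives $\mathbf E(e^{c\bar\zeta})\le\mathbf E(e^{c\zeta_1})$, so Hölder's inequality yields

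$$\mathbf E\big(\zeta_i\zeta_{i'}e^{c\bar\zeta/3}\big)\le B:=\big(\mathbf E(\zeta_1^3)\big)^{2/3}\big(\mathbf E(e^{c\zeta_1})\big)^{1/3}<\infty .$$

The design factor has expectation $1$ if $i=i'$, and at most $L\|h\|_1^2$ otherwise, by **H5**. Since $q\|h\|_1^2\le C/\ln n$ by (5.4), we obtain, for large $n$,

$$v\le Bt^2\big(q+Lq^2\|h\|_1^2\big)\le2Bq\,\frac{\ln n}{n}.$$

Theorem 5.1 applies with $A=2B$. This proves Theorem 4.1 for every $\kappa\ge24+12B$. □

**5.3 Proof of Theorem 4.2.** Here $t=1/\sqrt n$ and $|W_i|\le1/\lambda_n$. Put $\mu=\mathbf E(\zeta_1^2)$, which is finite by **H2**. By independence,

$$\mathbf E(W_1^2)\le\mathbf E\big(Y_1^2h(X_1)^2\big)\le\mu .$$

*Condition* **(a)**. We have $W_1^4\le n^2$. Since $\theta_h=\mathbf E(Y_1h(X_1))$,

$$|\mathbf E(W_1)-\theta_h|\le\mathbf E\big(|Y_1h(X_1)|\mathbf 1_{\{|Y_1h(X_1)|>1/\lambda_n\}}\big)\le\mu\lambda_n .$$

*Condition* **(b)**. We have $Q\le q/\ln n\le b:=1+14/\beta$. By the Cauchy–Schwarz inequality,

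$$v\le e^{2b}\,\mathbf E(Q^2)\le e^{2b}t^2q^2\mu\le be^{2b}\mu\,q\,\frac{\ln n}{n}.$$

Theorem 5.1 applies with $A=be^{2b}\mu\ge\mu$. This proves Theorem 4.2 for every $\kappa\ge24+6be^{2b}\mu$. □

**5.4 Proof of the auxiliary result.**

**Proof of Lemma 5.1:** Set

$$\Pi_0=1/T,\qquad \Pi_\ell=\Pi_{\ell-1}\eta_\ell,\qquad G_\ell=\Pi_{\ell-1}\mathbf 1_{\{\Pi_{\ell-1}\le1\}}.$$

The variable $G_\ell$ takes values in $[0,1]$ and is a function of $\eta_1,\dots,\eta_{\ell-1}$. By (1.2) and $\mathbf E(\eta_\ell)\le1$,

$$\mathbf E\min(\Pi_\ell,1)-\mathbf E\min(\Pi_{\ell-1},1)\le\mathbf E\big(G_\ell(\eta_\ell-1)\big)\le\operatorname{Cov}(G_\ell,\eta_\ell). \tag{5.5}$$

The covariance of $\mathbf 1_{\{G_\ell>x\}}$ and $\mathbf 1_{\{\eta_\ell>y\}}$ is at most $a$ by hypothesis. It is also at most $\mathbf P(\eta_\ell>y)\le\mathbf E(\eta_\ell^2)/y^2$. Integrating over $x\in(0,1)$ and $y>0$, and using Fubini's theorem, we get

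$$\operatorname{Cov}(G_\ell,\eta_\ell)\le\int_0^\infty\min\left(a,\frac{\mathbf E(\eta_\ell^2)}{y^2}\right)dy=2\sqrt{a\,\mathbf E(\eta_\ell^2)}.$$

Summing (5.5) over $\ell$ now gives

$$\mathbf P(\eta_1\cdots\eta_m\ge T)\le\mathbf E\min(\Pi_m,1)\le\frac1T+2\sum_{\ell=1}^m\sqrt{a\,\mathbf E(\eta_\ell^2)}. \qquad\square$$

## References

[1] Bernstein S., *Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes*, Math. Ann. **97** (1927), 1–59.

[2] Chesneau C., *Adaptive wavelet regression in random design and general errors with weakly dependent data*, Acta Univ. Apulensis Math. Inform. **29** (2012), 65–84.

[3] Chesneau C., *On the adaptive wavelet estimation of a multidimensional regression function under α-mixing dependence: Beyond the standard assumptions on the noise*, Comment. Math. Univ. Carolin. **54** (2013), no. 4, 527–556.

[4] Cohen A., Daubechies I., Vial P., *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal. **1** (1993), 54–81.

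[5] Davydov Y., *The invariance principle for stationary processes*, Theory Probab. Appl. **15** (1970), no. 3.

[6] Dedecker J., Kroll M., Merlevède F., Wendler M., *The empirical process of strongly mixing data*, arXiv:2612.26461, 2026.

[7] Dedecker J., Merlevède F., *A deviation bound for α-dependent sequences with applications to intermittent maps*, arXiv:1601.05567, 2016.

[8] Delyon B., Juditsky A., *On minimax wavelet estimators*, Appl. Comput. Harmon. Anal. **3** (1996), 215–228.

[9] Donoho D.L., Johnstone I.M., *Ideal spatial adaptation by wavelet shrinkage*, Biometrika **81** (1994), 425–455.

[10] Kerkyacharian G., Picard D., *Thresholding algorithms, maxisets and well-concentrated bases*, Test **9** (2000), no. 2, 283–344.

[11] Liebscher E., *Estimation of the density and the regression function under mixing conditions*, Statist. Decisions **19** (2001), no. 1, 9–26.

[12] Merlevède F., Peligrad M., Rio E., *Bernstein inequality and moderate deviations under strong mixing conditions*, in High Dimensional Probability V, IMS Collections, 5, 2009, pp. 273–292; arXiv:1202.4777.

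[13] Meyer Y., *Wavelets and Operators*, Cambridge University Press, Cambridge, 1992.

[14] Rio E., *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin, 2017.

[15] Robbins H., Siegmund D., *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[16] Ville J., *Étude critique de la notion de collectif*, Gauthier-Villars, Paris, 1939.

[17] Volkonskii V.A., Rozanov Yu.A., *Some limit theorems for random functions. I*, Theory Probab. Appl. **4** (1959), 178–197.

[18] Wang H., Ramdas A., *The extended Ville's inequality for nonintegrable nonnegative supermartingales*, arXiv:2304.01163, 2023.
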